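\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\mainmatter

\title{Exogenous and sink variables in LiNGAM with latent confounders: a proof by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exogenous and sink variables in LiNGAM with latent confounders}
\institute{}
\maketitle

\begin{abstract}
We revisit two criteria of Tashiro, Shimizu, Hyv\"arinen and Washio for the linear non-Gaussian acyclic model with latent confounders.
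They characterize unconfounded exogenous variables and unconfounded sink variables by independence of regressors and residuals.
The published proofs treat the two criteria separately, expanding residuals and distinguishing cases.
We obtain both from one short argument, which consists of a single application of the Darmois-Skitovitch theorem and a comparison of dimensions.
It computes no regression coefficient, inverts no matrix and does not assume faithfulness.
\keywords{Causal discovery, non-Gaussianity, latent confounders, regression residuals, Darmois-Skitovitch theorem}
\end{abstract}

%%%%%%%%
\section{Introduction}
Linear acyclic models are a standard tool for inferring causal relations from observational data \cite{Spirtes}.
With Gaussian noise, many such models give the same distribution.
With independent non-Gaussian noise the model, known as LiNGAM, is identifiable \cite{LiNGAM}, and a causal ordering can be found by testing whether regressors are independent of their residuals \cite{Direct}.

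Tashiro et al.\ \cite{Tashiro} showed that such tests remain informative when some common causes are unobserved.
Their main theoretical result is a pair of equivalences, one for variables at the top of the graph and one for variables at the bottom.
Related tests are used in later methods \cite{Maeda,Wang}.
In \cite{Tashiro} and in its journal version \cite{Parce}, each equivalence has its own proof, which follows individual noise terms through the residuals and must check that they do not cancel.
Here we give a common proof that looks only at the linear spaces spanned by the regressors and by the residuals.

Section~\ref{sec:model} recalls the model and related work.
Section~\ref{sec:main} states the criteria and explains our approach, Section~\ref{sec:comp} compares it with the existing proofs, and Section~\ref{sec:conc} concludes.
The complete proof is in the appendix.

%%%%%%%%
\section{Background: the model and residual criteria}\label{sec:model}
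In the latent variable LiNGAM \cite{Hoyer}, observed variables $x_1,\dots,x_p$ $(p\ge 2)$ satisfy
\begin{equation}
x_i=\sum_{j=1}^p b_{ij}x_j+\sum_{h=1}^q\lambda_{ih}f_h+e_i. \label{eq:model}
\end{equation}
We call $x_j$ a parent of $x_i$ if $b_{ij}\neq0$, and $f_h$ a latent confounder of $x_i$ if $\lambda_{ih}\neq0$.
In either case $x_i$ is a child of that variable.
The assumptions are the following.
\begin{enumerate}
\item There is a causal ordering $k(i)$ such that $b_{ij}\neq0$ implies $k(j)<k(i)$.
\item The external influences $e_1,\dots,e_p$ and the latent confounders $f_1,\dots,f_q$, together called the \emph{sources}, are mutually independent and non-Gaussian, with zero means and finite non-zero variances.
\item Every latent confounder has two or more children.
\end{enumerate}
In addition, \cite{Tashiro} assumes faithfulness \cite{Spirtes}, which forbids correlations that vanish only because of special parameter values.
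The journal version \cite{Parce} removes faithfulness, and its model requires the matrix $[\lambda_{ih}]$ to have full column rank.
We need neither condition.
All regressions below are population least squares regressions, which corresponds to the infinite sample size of \cite{Tashiro}.

For models without confounders, residual criteria were given for exogenous variables in \cite{Direct} and for sink variables, in a nonlinear setting, in \cite{Mooij}.
Regressing on a whole set of variables to test whether the set is exogenous was proposed by Kawahara et al.\ \cite[Lemma~3]{Group}, who assume a form of faithfulness and use independence of random vectors; see also \cite{EntnerGroups}.
More recently, Oh et al.\ \cite[Theorem~4.1]{Oh} combined the Darmois-Skitovitch theorem with a rank argument to obtain a criterion for sets that needs only pairwise independence and no faithfulness.
Their model allows cycles but has no latent confounders.

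%%%%%%%%
\section{A unified approach}\label{sec:main}
We first state the results to be proved, which are Lemmas~1 and~2 of \cite{Tashiro}.

\begin{lem}\label{lem:root}
In the model (\ref{eq:model}), let $r_i^{(j)}=x_i-\frac{\cov(x_i,x_j)}{\var(x_j)}x_j$.
The variable $x_j$ has neither an observed parent nor a latent confounder if and only if it is independent of $r_i^{(j)}$ for every $i\neq j$. \qed
\end{lem}

\begin{lem}\label{lem:sink}
In the model (\ref{eq:model}), let $r_j^{(-j)}$ be the residual of $x_j$ regressed on the vector $\bfx_{(-j)}$ of all other observed variables.
The variable $x_j$ has neither an observed child nor a latent confounder if and only if $\bfx_{(-j)}$ and $r_j^{(-j)}$ are independent. \qed
\end{lem}

Each lemma splits the variables into two groups and regresses one group on the other.
The sizes of the groups play no role in our proof, so we state it for any split.
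For a set $S$ of subscripts, $\bfx_S$ denotes the vector $(x_s)_{s\in S}$, and similarly for other variables.

\begin{lem}\label{lem:split}
In the model (\ref{eq:model}), partition $\{1,\dots,p\}$ into non-empty sets $S$ and $T$.
For $t\in T$, let $r_t$ be the residual of $x_t$ regressed on $\bfx_S$.
The following are equivalent.
\begin{enumerate}
\item[(a)] No variable in $\bfx_S$ has a parent in $\bfx_T$, and no latent confounder has children in both $\bfx_S$ and $\bfx_T$.
\item[(b)] The vectors $\bfx_S$ and $\bfr_T$ are independent.
\item[(c)] The variables $x_s$ and $r_t$ are independent for every $s\in S$ and $t\in T$. \qed
\end{enumerate}
\end{lem}

Lemma~\ref{lem:root} is the case $S=\{j\}$, and Lemma~\ref{lem:sink} is the case $T=\{j\}$.
When there are no latent confounders, Lemma~\ref{lem:split} is contained in \cite[Theorem~4.1]{Oh}.

The idea is to use the total disturbances
\begin{equation}
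u_i\;=\;x_i-\sum_{j}b_{ij}x_j\;=\;e_i+\sum_h\lambda_{ih}f_h \label{eq:u}
\end{equation}
as a basis of the span of the observed variables.
The first expression lists the observed parents of $x_i$, and the second lists its latent confounders.
Under (c), a dimension count shows that the residuals span the same space as $\bfu_T$, and then that the regressors span the same space as $\bfu_S$.
The two halves of (a) can then be read from the two expressions in (\ref{eq:u}).

%%%%%%%%
\section{Comparison with existing proofs}\label{sec:comp}
The proofs in \cite{Tashiro} go through five cases.
For Lemma~\ref{lem:root}, an observed parent is handled by expanding a residual and using faithfulness, and a latent confounder by citing Lemma~3 of \cite{Entner}.
For Lemma~\ref{lem:sink}, the mixing matrix is inverted blockwise, a Schur complement is shown to equal one, and the residual is expanded in the sources.
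Three cases follow, two of which use faithfulness.
The journal version \cite{Parce} also proves the lemmas separately.
To avoid faithfulness in Lemma~\ref{lem:root}, it adds a covariance argument that finds a parent correlated with $x_j$, and then treats an observed and a latent parent by different calculations.

Our proof has no case distinction and covers both directions of both lemmas.
The saving comes from replacing the regressors and residuals by the $u_i$, in which nothing can cancel.
For example, if $x_1=f_1+e_1$ and $x_2=-x_1+f_1+e_2$, then the confounder is absent from its child $x_2=e_2-e_1$, but it is present in $u_2=f_1+e_2$.

Some ingredients are known.
That a residual independent of $x_i$ cannot involve $e_i$ is the last case in the proof of Lemma~2 in \cite{Tashiro}, and a similar step appears in \cite[Lemma~3.3]{Tramontano}.
Linear spaces of combinations that are independent of given variables are studied in \cite{Dai}, and a rank argument is used in \cite{Oh}.
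What we add is the observation that this step, followed by a dimension count and then repeated with the two spaces exchanged, makes all the other cases unnecessary, including those with confounders.

The only result we quote is the classical Darmois-Skitovitch theorem, in the form also quoted in \cite{Tashiro,Parce}.
We apply it once, whereas \cite{Tashiro} applies it four times.

%%%%%%%%
\section{Conclusions}\label{sec:conc}
The exogenous and sink criteria of \cite{Tashiro} are the two extreme cases of one statement about a split of the observed variables.
We proved that statement by comparing the spans of the regressors and residuals with the spans of the disturbances.
The proof needs no faithfulness or rank assumption, and it shows that independence may be read either pairwise or jointly in both criteria.

%%%%%%%%
\section*{Appendix: Proofs of the three lemmas}

\begin{thm}[Darmois-Skitovitch \cite{Darmois,Skitovitch}]\label{thm:ds}
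Let $z_1,\dots,z_m$ be mutually independent random variables.
If $\sum_i\alpha_iz_i$ and $\sum_i\beta_iz_i$ are independent, then $\alpha_i\beta_i=0$ whenever $z_i$ is non-Gaussian. \qed
\end{thm}

We regard linear combinations of the sources as vectors, with covariance as the inner product.
The sources are non-zero and orthogonal, so each combination has unique coefficients.
We say that it \emph{contains} the sources whose coefficients are non-zero.
By acyclicity, no parent of $x_i$ contains $e_i$, and hence $x_i$ contains $e_i$.

\subsubsection*{Proof of Lemma~\ref{lem:split}}
Let $L=\spn(x_1,\dots,x_p)$.
By (\ref{eq:u}), each $u_i$ lies in $L$, and
\begin{equation}
\text{the coefficient of $e_i$ in } c_1u_1+\dots+c_pu_p \text{ is } c_i. \label{eq:coord}
\end{equation}
So the $u_i$ are linearly independent, and both $u_1,\dots,u_p$ and $x_1,\dots,x_p$ are bases of $L$.
Put $P=\spn(\bfx_S)$ and $Q=\spn(\bfr_T)$.
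Since $r_t$ is $x_t$ minus its orthogonal projection on $P$, the space $Q$ is the orthogonal complement of $P$ in $L$.
Thus $\dim P=|S|$ and $\dim Q=|T|$.

\smallskip
i) Assume (c).
By Theorem~\ref{thm:ds}, no source is contained in both an $x_s$ and an $r_t$.
Taking linear combinations,
\begin{equation}
\text{an element of $P$ and an element of $Q$ never contain a common source.} \label{eq:disjoint}
\end{equation}
For each $s\in S$, the element $x_s\in P$ contains $e_s$, so no element of $Q$ does.
By (\ref{eq:coord}), $Q\subseteq\spn(\bfu_T)$, and equality holds because the dimensions agree.

In turn, for each $t\in T$, the element $u_t\in Q$ contains $e_t$, so no element of $P$ does.
By (\ref{eq:coord}), $P\subseteq\spn(\bfu_S)$, and again equality holds.

Now let $s\in S$ and $t\in T$.
Since $u_s=x_s-\sum_jb_{sj}x_j$ lies in $P=\spn(\bfx_S)$ and the $x_j$ form a basis, $b_{st}=0$.
Applying (\ref{eq:disjoint}) to $u_s\in P$ and $u_t\in Q$ gives $\lambda_{sh}\lambda_{th}=0$ for every $h$.
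This is (a).

\smallskip
ii) Assume (a).
By its first half and (\ref{eq:u}), $\spn(\bfu_S)\subseteq P$, with equality by dimension.
By its second half, $\bfu_S$ and $\bfu_T$ are built from disjoint sets of sources, so they are independent.
In particular, each $u_t$ with $t\in T$ is orthogonal to $P$.
Hence $\spn(\bfu_T)\subseteq Q$, with equality by dimension.
Thus $\bfx_S$ is a function of $\bfu_S$ and $\bfr_T$ is a function of $\bfu_T$, which gives (b).
Finally, (b) implies (c) by taking components.
\hfill\bsquare

\subsubsection*{Proof of Lemmas~\ref{lem:root} and~\ref{lem:sink}}
Every latent confounder has two or more children.
So when one side of the partition is $\{j\}$, the second half of (a) says exactly that $x_j$ has no latent confounder.

i) For $S=\{j\}$, the first half of (a) says that $x_j$ has no observed parent, and $r_i=r_i^{(j)}$.
The equivalence of (a) and (c) is Lemma~\ref{lem:root}.

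ii) For $T=\{j\}$, the first half of (a) says that $x_j$ has no observed child, and $r_j=r_j^{(-j)}$.
The equivalence of (a) and (b) is Lemma~\ref{lem:sink}.
\hfill\bsquare

\end{document}
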